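# Limits of Bias Correction for Noise Ceilings and Brain Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise ceilings are usually averaged over many recording units, which reduces their variance but not their bias. For weakly responsive units, Maier et al. (2026) report a bias of order $T^{-1/4}$ in recordings of length $T$. We determine how far any estimator can reduce it. We work under their four assumptions, in the homogeneous regime, with noise variance bounded below and $2\le n\le T/16$ trials. Errors are worst-case over all signal strengths.

The smallest attainable bias has order $T^{-1/4}n^{-3/4}$, up to a factor $\min(n,\log T)^{3/4}$. For the average ceiling of $m$ independent units, the minimax error has order $T^{-1/4}\min(n,\log em)^{-3/4}$. This is sharp up to constants when $m\le e^n$, and up to the same factor otherwise. The same rate is the smallest ceiling at which a normalized brain score can be estimated. In particular, we construct two populations of weak units with bounded white noise and exactly the same distribution of recordings, on which one model scores at least $0.99$ and at most $0.01$.

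## 1 Introduction

A brain score compares the predictions of a model with recorded responses, divides the result by a noise ceiling, and averages over voxels or electrodes. An experiment may contain thousands of units but only a few repetitions of a hundred stimuli. Random errors in the individual ceilings then tend to cancel, while systematic errors remain.

Maier, Gruaz, Schrimpf and Brea (2026) identified two systematic errors in the standard estimators. The first arises when the signal differs between trials. The second is present even when it does not: taking the square root of a thresholded variance estimate biases weak units upwards, by order $T^{-1/4}$. Their analysis concerns particular estimators. It leaves open whether a better correction, or a procedure that combines all units, could remove this second error.

Related questions have been studied in several fields. Pospisil and Bair (2021) proposed an approximately unbiased estimator of the fraction of signal variance that a model explains. For a single Gaussian vector, $T^{-1/4}$ is the classical rate for estimating the norm of the mean (see Collier et al., 2017). Lepski et al. (1999), Cai and Low (2011) and Collier et al. (2020) showed that averages of nonsmooth functions of Gaussian means can be estimated logarithmically better than their terms. We use their method of polynomial approximation and moment matching. Tian et al. (2017) and Vinayak et al. (2019) obtained the closest analogue of our result: the distribution of the biases of $m$ coins, each tossed $n$ times, cannot be learned to accuracy better than order $1/n$, however large $m$ is. Jiao and Han (2020) and Zhou et al. (2021) reduced bias by estimating the terms of a Taylor expansion.

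These results do not settle the present problem. A coin toss is one bit, whereas a trial contains $T$ uncorrelated measurements, so it is not evident that the number of trials imposes any limit at the scale $T^{-1/4}$. In the other direction, the assumptions of Maier et al. provide neither a known noise distribution nor high moments.

In this work, we construct white noise under which the distribution of an entire experiment is a polynomial of low degree in the signal strength. This gives lower bounds for all estimators and all numbers of units. We then build an estimator that matches them, up to the factor stated in the abstract.

## 2 Background

The recordings of one unit in the homogeneous regime are
$$\mathbf v^{(\ell)}=\mathbf v^*+\boldsymbol\eta^{(\ell)}\in\mathbb R^T,\qquad \ell=1,\dots,n,$$
where $\mathbf v^*$ is deterministic and the noise has mean zero. Let $\sigma_\ell^2=\frac1T\sum_t\operatorname{Var}(\eta_t^{(\ell)})$ and $\bar\sigma^2=\frac1n\sum_\ell\sigma_\ell^2$. We write $\Pi$ for centering over time and $|\cdot|$ for the Euclidean norm. Our estimators use only centered trials, so trial-specific offsets would change nothing.

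**Notation and assumptions.** Fix $M\ge1$, $K_2\ge2$ and $K_4\ge17$. Let $\mathcal P$ be the set of laws that have $\bar\sigma^2\ge1$ and satisfy the four assumptions of Maier et al., for all $\ell$ and $t$:

1. The noise vectors of different trials are independent.
2. $|v_t^*|\le M$.
3. $\sum_{t'}|\operatorname{Cov}(\eta_t^{(\ell)},\eta_{t'}^{(\ell)})|\le K_2$.
4. $\sum_{t'}|\operatorname{Cov}((\eta_t^{(\ell)})^2,(\eta_{t'}^{(\ell)})^2)|\le K_4$.

Throughout, $2\le n\le T/16$. The symbols $\lesssim$, $\asymp$ and $C$ involve constants that depend only on $M,K_2,K_4$.

**Noise ceiling.** Put $\mathbf z=\sqrt{n/T}\,\Pi\mathbf v^*$, $x=|\mathbf z|$ and $y=x^2$. Our target is the leading term of the trial-averaged ceiling derived by Maier et al.,
$$\rho=\frac{x}{\sqrt{x^2+\bar\sigma^2}}.$$

**Brain scores.** Let the prediction of a model be a known, centered unit vector $\mathbf u$. The population counterpart of its correlation with the trial average is $\rho\,\langle\mathbf u,\mathbf z\rangle/x$. The normalized score on $m$ units is therefore
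$$\mathrm{BS}=\frac1m\sum_{i=1}^m\frac{\langle\mathbf u_i,\mathbf z_i\rangle}{|\mathbf z_i|}.$$

## 3 Results

All rates are expressed through
$$r(k)=T^{-1/4}k^{-3/4},\qquad \Lambda=\min(n,\log T).$$
The proofs are in Appendix A.

### 3.1 Bias for a Single Unit

**Theorem 1 (smallest bias).** With the infimum taken over all integrable real-valued estimators,
$$r(n\Lambda)\;\lesssim\;\inf_{\hat\rho}\,\sup_{P\in\mathcal P}\big|\mathbb E_P\hat\rho-\rho(P)\big|\;\lesssim\; r(n).$$
The lower bound holds even if all recordings lie in $\{-2,0,2\}$ and the noise covariance is known to be $2I$.

For fixed $n$, both sides have order $T^{-1/4}$. No jackknife, bootstrap or other correction improves this exponent, whatever variance it accepts. Additional trials do help, by a factor of about $n^{3/4}$.

**The construction.** We cut time into blocks. In each block, a trial displays two Hadamard patterns with slightly biased signs. The direction of the bias of each pattern is unknown, so a sign is informative only when the same pattern appears twice in the same block. We choose the patterns to be pairwise independent across blocks, which suffices for Assumptions 3 and 4. At the same time, every possible outcome contains only $O(n\Lambda)$ repeated patterns. The expectation of any estimator is then a polynomial of degree $O(n\Lambda)$ in the signal energy, and such a polynomial cannot follow a square root near zero.

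### 3.2 Noise Ceiling Averaged over Units

Consider $m\ge1$ independent units with arbitrary laws $P_i\in\mathcal P$. An estimator may use all recordings jointly. Define
$$\mathcal R(m)=\inf_{\hat\rho}\sup_{P_1,\dots,P_m}\mathbb E\Big|\hat\rho-\frac1m\sum_i\rho(P_i)\Big|,$$
$$r_-=r\big(\min(n\Lambda,\log em)\big),\qquad r_+=r\big(\min(n,\log em)\big).$$

**Theorem 2 (average ceiling).** We have $r_-\lesssim\mathcal R(m)\lesssim r_+$. In particular,
$$\mathcal R(m)\asymp T^{-1/4}(\log em)^{-3/4}\qquad\text{for } m\le e^n.$$

**The estimator.** We smooth $\rho$, as a function of $x$, at scale $r(k)$. We expand the result to order $k$ in the variable $y$ around a pilot estimate, and estimate each term without bias from products of inner products between trials. The main difficulty is that the pilot needs about $k$ moments, which the noise need not have. We obtain them by trimming both the rows and the columns of a matrix of inner products. The bias is then $O(r(k))$ and the standard deviation is at most $C^kr(k)$. The trials allow $k$ up to order $n$, and averaging over units controls the variance for $k$ up to order $\log m$.

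### 3.3 Normalized Brain Scores

Let $\mathcal S(m,\kappa)$ be the minimax expected absolute error for $\mathrm{BS}$. The worst case is over the known predictions and over $m$ independent units in $\mathcal P$ whose ceilings are all at least $\kappa>0$.

**Theorem 3 (brain scores).** For every $\epsilon\in(0,1/2)$ there is $c_\epsilon>0$ such that the following hold.

- **(a) (above the threshold)** $\mathcal S(m,\kappa)\lesssim r_+/\kappa$.
- **(b) (below the threshold)** If $\kappa\le c_\epsilon r_-$, then $\mathcal S(m,\kappa)\ge\frac12-\epsilon$.
- **(c) (exact non-identifiability)** There are a prediction $\mathbf u$ and two distributions on $\mathcal P$, both supported on units with $\rho\ge c_\epsilon r(n\Lambda)$ and bounded noise of covariance $2I$, under which the recordings of a random unit have the same law. The mean normalized score is at least $1-\epsilon$ under the first and at most $\epsilon$ under the second.

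By (b) with $m=1$, the score of a single unit cannot in general be estimated when its ceiling is much smaller than $T^{-1/4}$. By (a), the average score of many such units can still be estimated, provided that $\kappa/r_+\to\infty$.

## 4 Discussion

The $T^{-1/4}$ bias is partly a defect of the usual estimators and partly a limit of the experiment. Table 1 shows when it can be reduced. An improvement by more than a constant factor is possible if and only if the numbers of trials and of units both grow.

*Table 1: Minimax error of the average noise ceiling, up to constants.*

| Setting | Error |
|---|---|
| Bounded $n$, any $m$ | $T^{-1/4}$ |
| $m\le e^n$ | $T^{-1/4}(\log em)^{-3/4}$ |
| $m>e^n$ | between $T^{-1/4}(n\Lambda)^{-3/4}$ and $T^{-1/4}n^{-3/4}$ |

Maier et al. advise reporting scores as intervals when only a lower bound on the ceiling is available. Theorem 3(c) shows that, for weak units, a score can be undetermined even with homogeneous trials and infinitely many units.

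**Limitations.** We have not closed the factor $\Lambda^{3/4}$ in Theorem 1 or in the last row of Table 1. The constants are poor. Our correction starts at $n=1028$ and may return values outside $[0,1]$, so it establishes a rate and is not a practical recommendation. The hard signals weaken as $T$ grows, which is consistent with the $O(1/T)$ bias that Maier et al. prove at fixed signal strength. The noise in the exact example is uncorrelated but dependent over time, and its law differs between trials. Stronger noise assumptions may exclude it. Finally, the upper bounds of Theorems 2 and 3 require independent units, and the predictions must be fixed independently of the recordings.

## A Mathematical derivations

### A.1 Recordings that hide the signal strength

**Definition 1 (families).** A *family of order $D$* consists of laws $P_{\theta,\omega}\in\mathcal P$, indexed by $\theta\in[0,1]$ and a sign vector $\omega$, with the following properties. Every trial has noise covariance $2I$. The signal is $\sqrt\theta$ times a vector that depends only on $\omega$ and vanishes after time $\lfloor T/2\rfloor$. Finally, for a number $\tau$,
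$$\frac nT|\mathbf v^*|^2=\tau\theta,\qquad \sqrt{D/T}\lesssim\tau\le\sqrt{D/T}.$$
We write $Q_\theta$ for the average of $P_{\theta,\omega}$ over uniform $\omega$, and $Q_\pi=\int Q_\theta\,d\pi(\theta)$.

The signal occupies at most half of the time points, so Cauchy–Schwarz gives
$$\tau\theta/2\le y\le\tau\theta.\tag{1}$$

**Proposition 1 (polynomial law).** For $D=\lceil9n\Lambda\rceil$, there is a family of order $D$ with recordings in $\{-2,0,2\}$ such that the probability of every outcome under $Q_\theta$ is a polynomial in $\theta$ of degree at most $D$.

*Proof.* Let $q$ be the least power of two with $q\ge\sqrt{Tn/\Lambda}$, and let $b=\lfloor T/(2q)\rfloor$. Then
$$\sqrt T\le q\le T/2,\qquad T/(4q)\le b\le q,\qquad b/q\le\Lambda/(2n).$$
Divide the first $bq$ time points into blocks of length $q$, indexed by a set $\mathcal A\subseteq\mathbb F_q$ of size $b$.

**(1) Curves with few repeats.** Give each trial two *strands*, so that there are $2n$ strands in total. For functions $g_j:\mathcal A\to\mathbb F_q$ and coefficients $\alpha_j,\beta_j\in\mathbb F_q$, strand $j$ visits the cells $(a,c_j(a))$, where
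$$c_j(a)=g_j(a)+\alpha_ja+\beta_j .$$
Every visit to a cell other than the first is a *repeat*. We claim that the $g_j$ can be fixed so that every choice of coefficients gives at most $D$ repeats.

If $\Lambda=n$, then $T\ge\max(16n,e^n)\ge4n^2$, so $q\ge2n$. Take $g_j(a)=\lambda_ja^2$ with distinct $\lambda_j$. Two strands then meet at most twice, giving at most $4n^2\le D$ repeats. This use of polynomial graphs is as in Nisan and Wigderson (1994) and DeVore (2007).

If $\Lambda=\log T$, draw all $g_j(a)$ independently and uniformly. Fix the coefficients and reveal the $2nb$ visits in turn. Each is a repeat with conditional probability at most $2n/q$, so the number $N$ of repeats satisfies
$$\mathbb E\,2^N\le e^{4n^2b/q}\le e^{2n\Lambda}.$$
There are $q^{4n}\le e^{4n\Lambda}$ choices of coefficients. The probability that some choice has $N>D$ is thus at most $2^{-9n\Lambda}e^{6n\Lambda}<1$. This proves the claim.

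**(2) Recordings.** Let $H_c\in\{\pm1\}^q$, $c\in\mathbb F_q$, be the columns of a Hadamard matrix. The parameter $\omega$ has one sign $\omega_{a,c}$ per cell. Under $P_{\theta,\omega}$, draw independent uniform coefficients $\alpha_j,\beta_j$ and independent uniform *gates* $G_{\ell a}\in\{0,1\}$. Given these, draw independent signs $\zeta_{ja}$ with mean $\sqrt\theta\,G_{\ell a}\,\omega_{a,c_j(a)}$, where $\ell$ is the trial of strand $j$.

In block $a$, the trial with strands $j,j'$ records
$$\zeta_{ja}H_{c_j(a)}+\zeta_{j'a}H_{c_{j'}(a)}.$$
At each time point outside the blocks, it records the sum of two fresh fair signs.

Different trials use disjoint random variables, so Assumption 1 holds. For $a\ne a'$, the values $c_j(a)$ and $c_j(a')$ are independent and uniform. Hence any two blocks of a trial are independent.

**(3) Mean and covariance.** Fix a trial and a block, and call the two summands $A$ and $B$. Put
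$$\mu=\frac{\sqrt\theta}{q}\sum_c\omega_{a,c}H_c,\qquad\text{so that } |\mu|^2=\theta.$$
Given the gate $G$, the vectors $A$ and $B$ are independent, each with mean $G\mu$ and second moment matrix $I$. Thus $A+B$ has mean $\mu$ and second moment matrix $2I+\mu\mu^\top$. Its covariance is $2I$. Since $|\mu_t|\le1$, Assumptions 2 and 3 follow. Moreover $\tau=nb/T$ lies between $\frac18\sqrt{n\Lambda/T}$ and $\frac12\sqrt{n\Lambda/T}$, as Definition 1 requires.

**(4) Squared noise.** Within the block,
$$\eta_t^2=2+\mu_t^2+2V_t,\qquad V_t=A_tB_t-\mu_t(A_t+B_t),\qquad \mathbb EV_t=-\mu_t^2/2.$$
For $t\ne t'$, each term of $V_tV_{t'}$ that contains $A_tA_{t'}$ or $B_tB_{t'}$ has conditional mean zero given $G$. The remaining terms give $\mathbb EV_tV_{t'}=\mu_t^2\mu_{t'}^2$. Hence
$$\operatorname{Cov}(\eta_t^2,\eta_{t'}^2)=3\mu_t^2\mu_{t'}^2,$$
and these covariances sum over $t'$ to at most $3$. Since $|\eta_t|\le3$, we also have $\operatorname{Var}(\eta_t^2)\le9\cdot2-4=14$. Assumption 4 holds with constant $17$.

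**(5) Degree.** Condition on all coefficients and gates, whose law does not involve $\theta$ or $\omega$. After averaging over $\omega$, the signs $\zeta$ of different cells are independent. In a cell of block $a$ visited by the set $\mathcal J$ of strands, their probability mass function is
$$2^{-|\mathcal J|}\cdot\frac12\sum_{o=\pm1}\;\prod_{j\in\mathcal J}\big(1+o\sqrt\theta\,G_{\ell(j)a}\,\zeta_{ja}\big).$$
Odd powers of $\sqrt\theta$ cancel. For nonempty $\mathcal J$, this leaves a polynomial in $\theta$ of degree at most $\lfloor|\mathcal J|/2\rfloor\le|\mathcal J|-1$. The product over cells has degree at most the number of repeats, hence at most $D$. Averaging over coefficients and gates preserves this bound. ∎

**Proposition 2 (Gaussian family).** For $1\le D\le n^2T$, there is a family of order $D$ with white Gaussian noise such that $\mathrm{TV}(Q_{\pi_0},Q_{\pi_1})\le2^{-D}$ whenever $\pi_0$ and $\pi_1$ share their first $D$ moments.

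*Proof.* Let $T'=\lfloor T/2\rfloor$. Take $v_t^*=(D/(n^2T))^{1/4}\sqrt\theta\,\omega_t$ for $t\le T'$, with independent $N(0,2)$ noise. Then $\tau=(T'/T)\sqrt{D/T}$. The likelihood ratios $L_\theta=dQ_\theta/dQ_0$ satisfy
$$\mathbb E_{Q_0}L_\theta L_{\theta'}=\cosh\!\Big(\tfrac12\sqrt{D\theta\theta'/T}\Big)^{T'}=\sum_jc_j(\theta\theta')^j.$$
Comparing the coefficients of $\cosh s$ and $e^{s^2/2}$ gives $0\le c_j\le(D/16)^j/j!$. This is at most $5^{-j}$ for $j>D$. Hence
$$\Big\|\int L_\theta\,d(\pi_0-\pi_1)\Big\|_{L^2(Q_0)}^2=\sum_{j>D}c_j\Big(\int\theta^j\,d(\pi_0-\pi_1)\Big)^2\le5^{-D},$$
and the claim follows from Cauchy–Schwarz. ∎

**Corollary 1 (many units).** Let $0<\epsilon\le1/2$ and $D=\min(\lceil9n\Lambda\rceil,\lceil\log_2(m/\epsilon)\rceil)$. There is a family of order $D$ for which $\mathrm{TV}(Q_{\pi_0}^{\otimes m},Q_{\pi_1}^{\otimes m})\le\epsilon$ whenever $\pi_0$ and $\pi_1$ share their first $D$ moments.

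*Proof.* If $D=\lceil9n\Lambda\rceil$, Proposition 1 gives distance zero. Otherwise Proposition 2 gives distance at most $m2^{-D}\le\epsilon$. ∎

### A.2 Lower bounds

We use two classical inequalities for a polynomial $p$ of degree at most $N$. Bernstein's inequality is $|p'(s)|\le N(1-s^2)^{-1/2}\|p\|_{[-1,1]}$. Markov's inequality is $\|p'\|_{[0,1]}\le2N^2\|p\|_{[0,1]}$. The norms are suprema.

**Lemma 1 (approximation error).** For a family of order $D$, let $\Psi(\theta)=\tau^{-1/2}\,\mathbb E_\omega\,\rho(P_{\theta,\omega})$. The uniform distance $d$ on $[0,1]$ from $\Psi$ to the polynomials of degree at most $D$ is at least $1/(1200D)$.

*Proof.* Put $s_1=1/(100D)$. By (1), $0\le\Psi(s^2)\le|s|$. Since $\tau s_1^2\le1$, also $\Psi(s_1^2)\ge s_1/3$.

Suppose that $d\le s_1/12$, and let $p$ be a best approximation. The polynomial $h(s)=(p(s^2)-p(0))/s$ is odd and has degree less than $2D$. It satisfies $h(s_1)\ge1/6$, and $|h(s)|\le7/6$ for $s_1\le|s|\le1$.

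For $|s|\le s_1$, Bernstein's inequality and $h(0)=0$ give $|h(s)|\le0.03\,\|h\|_{[-1,1]}$. The supremum is therefore attained outside this interval and is at most $7/6$. But then $h(s_1)\le0.035$, a contradiction. ∎

**Proof of the lower bound in Theorem 1.** Use the family of Proposition 1. For any estimator, $\mathbb E_{Q_\theta}\hat\rho$ is a polynomial of degree at most $D$. It differs from $\sqrt\tau\,\Psi(\theta)$ by at most the worst-case bias. By Lemma 1, that bias is at least $\sqrt\tau/(1200D)\gtrsim r(n\Lambda)$. ∎

**Proof of the lower bound in Theorem 2.** Use Corollary 1 with $\epsilon=1/2$. By the Hahn–Banach and Riesz theorems, some signed measure of norm one annihilates the polynomials of degree at most $D$ and integrates $\Psi$ to $d$. Doubling its positive and negative parts gives probability measures $\pi_0,\pi_1$ with $D$ common moments. Their mean ceilings $\bar\rho_0,\bar\rho_1$ differ by $2d\sqrt\tau$.

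Draw $(\theta,\omega)$ independently for each unit, with $\theta\sim\pi_0$ or $\theta\sim\pi_1$. The two laws of the data are within total variation $1/2$, so every estimator satisfies
$$\mathbb E_0|\hat\rho-\bar\rho_0|+\mathbb E_1|\hat\rho-\bar\rho_1|\ge d\sqrt\tau.$$
The ceilings lie in $[0,\sqrt\tau]$, so their average has standard deviation at most $\sqrt{\tau/m}$. Therefore
$$\mathcal R(m)\ge\sqrt\tau\Big(\frac1{2400D}-\frac1{\sqrt m}\Big).$$
Since $D\le\lceil\log_22m\rceil$, this is $\gtrsim r(D)\gtrsim r_-$ for all $m\ge m_0$, an absolute constant.

For smaller $m$, note that $\mathcal R(m)\ge\mathcal R(m_0m)$, because an estimator for $m$ units can be averaged over $m_0$ batches. Replacing $m$ by $m_0m$ changes $r_-$ by a bounded factor. ∎

**Proof of Theorem 3(b) and (c).** Start from any family of order $D$.

**(1) Priors.** Put $\theta_*=\epsilon/(2D^2)$. For $p$ of degree at most $D$, Markov's inequality gives $\|p\|_{[0,1]}\le\|p\|_{[\theta_*,1]}+\epsilon\|p\|_{[0,1]}$. Hence $|p(0)|\le\|p\|_{[\theta_*,1]}/(1-\epsilon)$.

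By Hahn–Banach, there is a signed measure $\nu$ on $[\theta_*,1]$, of norm at most $1/(1-\epsilon)$, with $\int p\,d\nu=p(0)$ for all such $p$. The measures $\delta_0+\nu_-$ and $\nu_+$ have the same mass, which is at most $1/(1-\epsilon)$. Normalize them to $\pi_0$ and $\pi_1$. These share $D$ moments, $\pi_0(\{0\})\ge1-\epsilon$, and $\pi_1$ is supported on $[\theta_*,1]$.

**(2) A predicted component.** Let $\mathbf u$ be a centered unit vector with entries of equal magnitude on the last $2\lfloor T/4\rfloor$ time points and zero elsewhere. Add $\lambda\sqrt{T/n}\,\mathbf u$ to every signal, where
$$\lambda=\epsilon\sqrt{\tau\theta_*/2}=\frac{\epsilon^{3/2}\sqrt\tau}{2D}\le\frac12 .$$
The laws remain in $\mathcal P$, and total variation distances do not change.

The added component is orthogonal to the original centered signal. Every unit therefore has $\rho\ge\lambda/2\gtrsim\epsilon^{3/2}r(D)$. Its score is $\lambda/\sqrt{\lambda^2+y}$, with $y$ as in (1). This equals $1$ at $\theta=0$ and is at most $\epsilon$ for $\theta\ge\theta_*$.

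**(3) Conclusion.** The family of Proposition 1 gives (c). For the family of Corollary 1, every estimator $\hat S$ satisfies
$$\mathbb E_0|\hat S-\mathrm{BS}|+\mathbb E_1|\hat S-\mathrm{BS}|\ge\mathbb E_0|\hat S-1|+\mathbb E_1|\hat S|-2\epsilon\ge1-3\epsilon.$$
Here $r(D)$ is at least $r_-$ times a constant depending on $\epsilon$. Replacing $\epsilon$ by $2\epsilon/3$ gives (b). ∎

### A.3 Estimating a Lipschitz function of the signal strength

Fix an integer $1\le k\le n/1028$ and put $\delta=\sqrt{k/T}\le1$. Set aside a set $S$ of $\lfloor n/2\rfloor$ trials. From the other trials, form $514k$ disjoint groups of size $\lfloor n/(1028k)\rfloor$.

Multiplying the centered average of a group by $\sqrt{n/T}$ gives a *group vector* $V=\mathbf z+\xi$. The errors $\xi$ are independent and have mean zero. Assumption 3 bounds the operator norm of each noise covariance by $K_2$. Hence
$$\operatorname{Cov}(\xi)\preceq\gamma I\qquad\text{for some }\gamma\asymp\delta^2.$$
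Put $J=256k$. We use $2J$ group vectors for the pilot and $2k$ for the expansion. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $\bar\xi_I$ for an average over $I$.

The next lemma gives a form of resilience in the sense of Steinhardt et al. (2018). Its first step follows the approach of Lugosi and Mendelson (2019).

**Lemma 2 (a good subset).** Let $\xi_1,\dots,\xi_J$ be as above, and let $P_E$ be the projection onto a fixed subspace $E$ of dimension $d$. There are a random set $G\subseteq[J]$ with $|G|\ge7J/8$ and a random variable $W$ with $\|W\|_{8k}\lesssim1$ such that
$$|P_E\bar\xi_I|\le W\sqrt{\gamma(1+d/J)}\qquad\text{for all } I\subseteq G \text{ with } |I|\ge J/2.$$

*Proof.* Define
$$\Phi(G)=\sup_{f\in E,\,|f|\le1}\sum_{i\in G}|\langle f,\xi_i\rangle|.$$
This is monotone and subadditive in $G$. Symmetrization and contraction (Ledoux and Talagrand, 1991), with independent fair signs $o_i$, give
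$$\mathbb E\Phi([J])\le J\sqrt\gamma+4\,\mathbb E\Big|P_E\sum_io_i\xi_i\Big|\le J\sqrt\gamma+4\sqrt{Jd\gamma}\le\phi,$$
where $\phi=5J\sqrt{\gamma(1+d/J)}$.

We use Theorem 3.1.1 of Talagrand (1995). Let $A$ be an event in a product probability space, and let $N\ge2$ be an integer. Let $f_N(\xi)$ be the minimum, over $N$ points of $A$, of the number of coordinates in which $\xi$ agrees with none of them. Then
$$\mathbb P(f_N\ge j)\le N^{-j}\,\mathbb P(A)^{-N}.$$

Take $A=\{\Phi([J])\le N\phi\}$. Then $\mathbb P(A)\ge1-1/N$, so $\mathbb P(A)^{-N}\le4$. On a set of coordinates covered by $N$ points of $A$, subadditivity gives $\Phi\le N^2\phi$. Thus $\Phi_*=\min_{|G|\ge7J/8}\Phi(G)$ satisfies
$$\mathbb P(\Phi_*>N^2\phi)\le4N^{-J/8}.$$
With $p=8k=J/32$, it follows that
$$\mathbb E(\Phi_*/\phi)^p\le4^p+4\sum_{N\ge2}\Big(\frac{N+1}{N^2}\Big)^{2p}\le4^p+6.$$
Let $G$ attain the minimum and put $W=10\Phi_*/\phi$. The claim follows from $|P_E\bar\xi_I|\le2\Phi_*/J$. ∎

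**Lemma 3 (pilot).** There are an estimator $y_0\ge0$, computed from $2J$ group vectors, and a constant $L\ge1$ depending only on $K_2$, such that
$$R=L\delta\sqrt{1+y_0}\qquad\text{and}\qquad\Delta=|y-y_0|/R$$
satisfy $\|\Delta\|_{4k}\le1/(4e)$.

*Proof.* Call the group vectors $V_1,\dots,V_J$ and $V_1',\dots,V_J'$. Let $y_0$ be the positive part of
$$\max_{|G|,|G'|\ge3J/4}\;\;\min_{\substack{I\subseteq G,\ I'\subseteq G'\\|I|,|I'|\ge J/2}}\langle\bar V_I,\bar V'_{I'}\rangle .$$

**(1) Good rows and columns.** We have
$$\langle\bar V_I,\bar V'_{I'}\rangle-y=\langle\mathbf z,\bar\xi'_{I'}\rangle+\langle\bar\xi_I,\bar V'_{I'}\rangle.$$
Apply Lemma 2 to the primed errors twice, with $E=\mathbb R^T$ and with $E=\operatorname{span}(\mathbf z)$. The intersection $G_*'$ of the two good sets has size at least $3J/4$. For its subsets of size at least $J/2$,
$$|\bar\xi'_{I'}|\lesssim W_1,\qquad|\langle\mathbf z,\bar\xi'_{I'}\rangle|\lesssim W_2\delta x.$$
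Now condition on the primed vectors. Apply Lemma 2 to the unprimed errors with $E=\operatorname{span}(V_1',\dots,V_J')$, which has dimension at most $J$. This gives a set $G_*$ whose subsets of size at least $J/2$ satisfy
$$|\langle\bar\xi_I,\bar V'_{I'}\rangle|\lesssim W_3\delta(x+W_1).$$
The moment bound on $W_3$ holds conditionally. Hence there is $W$ with $\|W\|_{8k}\lesssim1$ such that all these inner products $\langle\bar V_I,\bar V'_{I'}\rangle$ are within $W\delta(1+x)$ of $y$.

**(2) The max–min.** Choosing $(G,G')=(G_*,G_*')$ bounds the max–min from below. For any $(G,G')$, choosing $I=G\cap G_*$ and $I'=G'\cap G_*'$ bounds it from above. Thus $d_0=|y_0-y|\le W\delta(1+x)$.

Since $x\le\sqrt{y_0}+\sqrt{d_0}$ and $W\delta\sqrt{d_0}\le(d_0+W^2\delta^2)/2$, we obtain
$$d_0\le(3W+W^2)\,\delta\sqrt{1+y_0}.$$
Taking $L$ large completes the proof. ∎

From now on, $V_1,\dots,V_k,V_1',\dots,V_k'$ denote the remaining group vectors, and $\mathbb E'$ denotes expectation given the pilot.

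**Lemma 4 (unbiased powers).** For $1\le j\le k$, define
$$U_j=\frac1{j!}\sum_{\pi}\prod_{i=1}^j\big(\langle V_i,V'_{\pi(i)}\rangle-y_0\big),$$
where $\pi$ ranges over the permutations of $[j]$. Then
$$\mathbb E'U_j=(y-y_0)^j,\qquad \mathbb E'U_j^2\le e^k\big(CR(1+\Delta)\big)^{2j}.$$

*Proof.* Each product has independent factors, which gives the mean. For the second moment, define vectors in $\mathbb R^{T+1}$ by
$$\mathbf a_i=(\xi_i/\sqrt\gamma,\ 1),\qquad\mathbf b_i=(\sqrt\gamma\,V_i',\ \langle\mathbf z,V_i'\rangle-y_0).$$
Then $\langle\mathbf a_i,\mathbf b_{i'}\rangle=\langle V_i,V'_{i'}\rangle-y_0$. With $\mathrm{Sym}$ the orthogonal projection onto symmetric tensors,
$$U_j=\big\langle\mathbf a_1\otimes\dots\otimes\mathbf a_j,\ \mathrm{Sym}(\mathbf b_1\otimes\dots\otimes\mathbf b_j)\big\rangle.$$
We have $\mathbb E'\mathbf a_i\mathbf a_i^\top\preceq I$. We also have $\mathbb E'\mathbf b_i\mathbf b_i^\top\preceq\Sigma:=\bar{\mathbf b}\bar{\mathbf b}^\top+\gamma BB^\top$, where $\bar{\mathbf b}=(\sqrt\gamma\,\mathbf z,\,y-y_0)$ and $B\xi=(\sqrt\gamma\,\xi,\langle\mathbf z,\xi\rangle)$. Independence gives
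$$\mathbb E'U_j^2\le\operatorname{tr}\big(\mathrm{Sym}\,\Sigma^{\otimes j}\big).$$
Directly from the definition of $\Sigma$,
$$\|\Sigma\|\le\gamma^2+2\gamma y+(y-y_0)^2,\qquad\operatorname{tr}\Sigma=\gamma^2T+2\gamma y+(y-y_0)^2.$$
Now $\gamma^2T\lesssim k\delta^2$ and $\delta^2(1+y)\le R^2(1+\Delta)$. So $\beta=C^2R^2(1+\Delta)^2$, with $C$ large, satisfies $\|\Sigma\|\le\beta/2$ and $\operatorname{tr}\Sigma\le k\beta/2$.

The quantity $\operatorname{tr}(\mathrm{Sym}\,\Sigma^{\otimes j})$ is the complete homogeneous symmetric polynomial of degree $j$ in the eigenvalues of $\Sigma$. Therefore
$$\sum_{j\ge0}\beta^{-j}\operatorname{tr}\big(\mathrm{Sym}\,\Sigma^{\otimes j}\big)=\det(I-\Sigma/\beta)^{-1}\le e^{2\operatorname{tr}\Sigma/\beta}\le e^k.$$
All terms are nonnegative, so each is at most $e^k$. ∎

**Definition 2 (corrected estimator).** Let $w=2L\,r(k)$, so that $kw=2L\sqrt\delta$. Let $\mathcal K$ be the probability density proportional to $(\sin(s/4)/s)^4$. It has a finite first absolute moment, and its Fourier transform is supported in $[-1,1]$. For an even $1$-Lipschitz function $f$, put
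$$g(s)=\int f(s-wt)\,\mathcal K(t)\,dt,\qquad\text{so that }\|g-f\|_\infty\lesssim w.$$
Bernstein's theorem states that a bounded function with spectrum in $[-B,B]$ is entire, and that differentiation multiplies its supremum norm on $\mathbb R$ by at most $B$. Applied to $g'$, it gives $\|g^{(i)}\|_\infty\le w^{1-i}$ for $i\ge1$. Hence
$$|g(s+h)-g(s)|\le w\,e^{|h|/w}\qquad(s\in\mathbb R,\ h\in\mathbb C).\tag{2}$$
Since $g$ is even, $F(\zeta)=g(\sqrt\zeta)$ is entire. Let $F_j$ be its Taylor coefficients at $y_0$, and define
$$\hat f=F_0+\sum_{j=1}^kF_jU_j.$$
The construction is linear in $f$, so it extends to other Lipschitz constants by scaling.

**Proposition 3 (conditional errors).** With $x_0=\sqrt{y_0}$, the following hold.

- **(a)** $|x-x_0|\le kw(1+\Delta)$.
- **(b)** $|\mathbb E'\hat f-g(x)|\le2w(2e\Delta)^k$.
- **(c)** $\big(\mathbb E'(\hat f-f(x))^2\big)^{1/2}\le wC^k(1+\Delta)^k$.

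*Proof.* Separating the cases $y_0\le1$ and $y_0>1$ shows that $\min(\sqrt R,R/x_0)\le kw$. The square root with nonnegative real part satisfies
$$|\sqrt\zeta-x_0|\le\min\big(\sqrt{|\zeta-y_0|},\ |\zeta-y_0|/x_0\big).$$
Taking $\zeta=y$ gives (a).

On the circle $|\zeta-y_0|=R$, the same bound and (2) give $|F(\zeta)-F_0|\le we^k$. By Cauchy's estimate,
$$|F_j|\le we^kR^{-j}\qquad(j\ge1).\tag{3}$$
By Lemma 4, $\mathbb E'\hat f$ is the Taylor polynomial of $F$ evaluated at $y$. If $\Delta\le1/2$, its error is at most $we^k\sum_{j>k}\Delta^j\le w(e\Delta)^k$. If $\Delta>1/2$, its error is at most
$$|x-x_0|+we^k\sum_{j=1}^k\Delta^j\le3kw\Delta+w(2e\Delta)^k\le2w(2e\Delta)^k.$$
This proves (b). For (c), part (a) gives $|F_0-f(x)|\lesssim kw(1+\Delta)$. The other terms are bounded by (3), Lemma 4 and Minkowski's inequality. ∎

### A.4 Upper bounds

The noise variances are unknown and may differ between trials. For a set $S$ of trials, let $v_S$ be the average of $\sigma_\ell^2$ over $S$. Let $\hat v_S$ be the average of $|\Pi(\mathbf v^{(\ell)}-\mathbf v^{(\ell')})|^2/(2T)$ over distinct pairs in $S$. Put $\hat v=\hat v_{[n]}$ and
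$$\hat y=\frac1{(n-1)T}\sum_{\ell\ne\ell'}\langle\Pi\mathbf v^{(\ell)},\Pi\mathbf v^{(\ell')}\rangle,\qquad\hat x=\sqrt{\max(\hat y,0)}.$$

**Lemma 5 (plug-in statistics).** We have $\|\hat x-x\|_2\lesssim T^{-1/4}$. If $|S|\ge\max(2,n/3)$, then $\|\hat v_S-v_S\|_2\lesssim(nT)^{-1/2}$.

*Proof.* The cross products $\langle\Pi\boldsymbol\eta^{(\ell)},\Pi\boldsymbol\eta^{(\ell')}\rangle$, $\ell<\ell'$, are centered and uncorrelated, with variances at most $K_2^2T$. Expanding $\hat y$ therefore gives $\mathbb E(\hat y-y)^2\lesssim(1+y)/T$. For $y\le1$, use $(\hat x-x)^2\le|\hat y-y|$. For $y>1$, use $(\hat x-x)^2\le(\hat y-y)^2/y$. This proves the first claim.

The statistic $\hat v_S$ is the average of $|\Pi\boldsymbol\eta^{(\ell)}|^2/T$ minus the average of the cross products divided by $T$. The latter has mean square $\lesssim1/(n^2T)$. For the former, write
$$|\Pi\boldsymbol\eta^{(\ell)}|^2/T=\sigma_\ell^2+Y-Z,$$
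where $Y=|\boldsymbol\eta^{(\ell)}|^2/T-\sigma_\ell^2$ and $Z$ is the squared time average of the noise. Assumptions 3 and 4 give $\mathbb EY=0$, $\mathbb EY^2\le K_4/T$ and $\mathbb EZ\le K_2/T$.

From $0\le Z\le K_2+|Y|$ we get $Z^2\le2K_2Z+Y^2$. Each term thus has bias and variance $\lesssim1/T$. Independence of the trials and $n\le T$ give the second claim. ∎

**Proof of the upper bounds in Theorems 1 and 2.** Fix a smooth function $\chi:\mathbb R\to[1/2,2K_2]$ that has bounded first and second derivatives and equals the identity on $[1,K_2]$. Put
$$\varphi(s,v)=\frac{|s|}{\sqrt{s^2+\chi(v)}},\qquad\text{so that }\rho=\varphi(x,\bar\sigma^2).$$
The functions $\varphi$, $\partial_v\varphi$ and $\partial_v^2\varphi$ are bounded, and they are Lipschitz in $s$ uniformly in $v$. By Lemma 5, the plug-in estimator $\varphi(\hat x,\hat v)$ has root mean squared error $\lesssim T^{-1/4}$.

**(1) The estimator.** Choose the set-aside trials $S$ uniformly at random. Apply Definition 2 to $f=\varphi(\cdot,\hat v_S)$, and put
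$$\hat\rho=\hat f+\varphi(\hat x,\hat v)-\varphi(\hat x,\hat v_S).$$
With $\psi(v)=\varphi(\hat x,v)-\varphi(x,v)$, the error is
$$\hat\rho-\rho=\big[\hat f-f(x)\big]+\big[\psi(\hat v)-\psi(\hat v_S)\big]+\big[\varphi(x,\hat v)-\varphi(x,\bar\sigma^2)\big].$$

**(2) First and third terms.** Condition on $S$ and on its trials. By Proposition 3 and Lemma 3, the first term has bias $\lesssim r(k)$ and $L^2$ norm at most $C^kr(k)$. By Lemma 5, the third has $L^2$ norm $\lesssim(nT)^{-1/2}\le r(k)$.

**(3) Second term.** Since $|\psi|\lesssim|\hat x-x|$, its $L^2$ norm is $\lesssim T^{-1/4}\le2^kr(k)$.

For its bias, condition on all recordings and average over $S$. We have $\mathbb E_S\hat v_S=\hat v$, because both are averages over pairs. Sampling without replacement gives $\mathbb E_S(v_S-\bar\sigma^2)^2\lesssim1/n$. Since $|\psi''|\lesssim\min(1,|\hat x-x|)$, Taylor's theorem gives
$$\begin{aligned}|\mathbb E_S\psi(\hat v_S)-\psi(\hat v)|&\lesssim\min(1,|\hat x-x|)\,\mathbb E_S(\hat v_S-\bar\sigma^2)^2\\&\lesssim\mathbb E_S(\hat v_S-v_S)^2+|\hat x-x|/n.\end{aligned}$$
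The expectation of this bound is $\lesssim(nT)^{-1}+T^{-1/4}/n\lesssim r(k)$.

**(4) Choice of $k$.** We have shown that, uniformly over $\mathcal P$ and for some $C\ge2$,
$$|\mathbb E\hat\rho-\rho|\lesssim r(k),\qquad\|\hat\rho-\rho\|_2\le C^kr(k).\tag{4}$$
For Theorem 1, take $k=\lfloor n/1028\rfloor$, or use the plug-in estimator if $n<1028$.

For Theorem 2, average the estimates of the $m$ units, using independent splits. The expected error is $\lesssim r(k)(1+C^k/\sqrt m)$. Take the largest integer $k\le n/1028$ with $C^k\le\sqrt m$. If $k\ge1$, then $r(k)\asymp r_+$. Otherwise $r_+\asymp T^{-1/4}$, and the averaged plug-in estimator suffices. ∎

**Proof of Theorem 3(a).** Consider one unit and put $a=\langle\mathbf u,\mathbf z\rangle$. Its score is $a/x$, where $|a|\le x$ and $x\ge\rho\ge\kappa$. We may assume that $\kappa\ge w$, since otherwise the estimate $0$ has error at most $w/\kappa$.

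Let $\hat a$ be $\sqrt{n/T}$ times the inner product of $\mathbf u$ with the average of the trials in $S$. It is unbiased for $a$, is independent of the group vectors, and has standard deviation $\lesssim T^{-1/2}\le kw$. Apply Definition 2 to $f(s)=1/\max(|s|,\kappa)$, whose Lipschitz constant is $\kappa^{-2}$. Estimate the score by $\hat a/x_0$ if $x_0>k\kappa$, and by $\hat a\hat f$ otherwise.

**(1) Large pilot.** If $x_0>k\kappa$, the error is at most $(|\hat a-a|+|x-x_0|)/(k\kappa)$. By Proposition 3(a), its conditional $L^2$ norm is $\lesssim(1+\Delta)w/\kappa$.

**(2) Small pilot.** If $x_0\le k\kappa$, Proposition 3(a) gives $|a|\le k\kappa(2+\Delta)$. For every real $s$ we have $|f(s)-1/x|\le|s-x|/(\kappa x)$, so $|a|\,|g(x)-1/x|\lesssim w/\kappa$. By Proposition 3(b), the conditional bias is
$$\lesssim\frac w\kappa\Big(1+k(2+\Delta)(2e\Delta)^k\Big).$$
Lemma 3 and Cauchy–Schwarz bound the expectation of the bracket by $1+3k2^{-k}$.

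Writing the error as $\hat a(\hat f-1/x)+(\hat a-a)/x$ and using Proposition 3(c), we find that its conditional $L^2$ norm is at most $C^k(1+\Delta)^{k+1}w/\kappa$.

**(3) Averaging.** Since $2k+2\le4k$, Lemma 3 shows that the score estimator satisfies (4) with $r(k)/\kappa$ in place of $r(k)$. Averaging over units and choosing $k$ as before gives error $\lesssim r_+/\kappa$.

If no $k\ge1$ is available, then $r_+\asymp T^{-1/4}$, and we use $\hat a/\max(\hat x,\kappa)$. Its error is at most $(|\hat a-a|+|\hat x-x|)/\kappa$, whose expectation is $\lesssim T^{-1/4}/\kappa$ by Lemma 5. ∎
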